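# From Relaxed Hash Codes to Balanced Uncorrelated Codes: Asymptotically Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Continuous formulations of hashing rely on error bounds for the set of balanced and uncorrelated binary codes. We ask how far a relaxed code can be from this set when it satisfies the convexified constraints and has mean quantization error $\varepsilon$. Suppose that there are $c$ bits and $n$ samples, where $4\mid n$ and $n$ is at least a constant times $c\log^2c$. We prove that the distance per entry is at most $\min\{6\varepsilon^{2/3},(\sqrt c+3)\varepsilon/2\}$, plus a term that vanishes as $n/(c\log^2c)\to\infty$. For every $c$ and $\varepsilon$, this order is attained when $n$ is large. Thus the optimal dimension-free exponent is $2/3$. We also determine the large-$n$ order in terms of the largest quantization error of a single bit. Consequently, for objectives that are $L$-Lipschitz in the entrywise $\ell_1$ norm, one concave penalty recovers the optimal value per entry as $n\to\infty$, and the worst-case threshold for its parameter is $(\sqrt c/2+O(1))L$.**

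***Index Terms*—Continuous hashing, error bound, pairwise independence, partial Hadamard matrix, penalty method.**

## I. Introduction

Learning to hash represents $n$ data points by the columns of a $c\times n$ sign matrix. To make every bit informative, many models [2], [3] require this matrix to lie in

$$\mathcal W=\{B\in\{-1,1\}^{c\times n}:B\mathbf 1=0,\ BB^{\mathrm T}=nI\}.$$

Wang, Li, and Shen [1] replaced these constraints by three penalties on the box $[-1,1]^{c\times n}$. The first is the quantization penalty $\varphi_1(X)=cn-\operatorname{tr}(XX^{\mathrm T})$, and the other two enforce balance and uncorrelation. Their argument rests on a bound for the distance to $\mathcal W$ whose coefficients have order at least $(cn)^{3/2}$.

However, $\varphi_1$ alone identifies $\mathcal W$ once the box is replaced by the convex set

$$\mathcal K=\{X\in[-1,1]^{c\times n}:X\mathbf 1=0,\ XX^{\mathrm T}\preceq nI\}.$$

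Indeed, $\mathcal W=\{X\in\mathcal K:\varphi_1(X)=0\}$. This raises a natural question. *Is a nearly binary point of $\mathcal K$ close to $\mathcal W$, uniformly in the code length, and at what rate?* Taking signs does not answer it, since doing so may violate about $c^2/2$ equations.

Several lines of work are related. Liu *et al.* [4] studied negative square penalties over convex hulls of constant modulus sets. Xiao *et al.* [5] gave exact penalties for binary orthogonal problems on a restricted Stiefel manifold. Chen *et al.* [6] obtained tight error bounds for orthogonality with sign constraints, where the entries need not be binary.

The closest quantitative result that we know is due to O'Donnell and Zhao [8], who improved on Alon *et al.* [7]. They bound the total variation distance to pairwise independence by a constant times the Euclidean norm of the biases and correlations. After independent rounding, this gives distance $O(c\varepsilon)$ per entry, where $\varepsilon=\varphi_1(X)/(cn)$. That estimate is useful only for $\varepsilon=O(1/c)$, and it produces a distribution rather than an $n$-column code. The existence and enumeration of sign matrices with orthogonal rows have also been studied [9]–[11], but those results do not locate such a matrix near a prescribed point.

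This paper makes three contributions. The upper bounds assume $4\mid n$ and $n\ge C_0c\log^2c$ for an absolute constant $C_0$, and they include a finite-size term. The lower bounds hold for all sufficiently large $n$ divisible by four.

1) We show that the worst distance per entry has order $\min\{\varepsilon^{2/3},\sqrt c\,\varepsilon\}$. The best coefficient in a linear bound is $\sqrt c/2+O(1)$.
2) If every bit has quantization error at most $\rho$, we show that the order is $\rho\sqrt{\log(2\min\{c,1/\rho\})}$. Even in this case there is no dimension-free linear bound.
3) For objectives that are $L$-Lipschitz in $\ell_1$, penalizing by $\gamma\varphi_1$ on $\mathcal K$ changes the optimal value by $O(L^3/\gamma^2)$ per entry. The worst-case threshold at which this gap vanishes as $n\to\infty$ is $\gamma=(\sqrt c/2+O(1))L$.

Section II proves the upper bounds with the constraints imposed in expectation. Section III makes the constraints exact. Section IV gives matching examples and treats the penalty parameter. Section V concludes.

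*Notation:* We write $\|\cdot\|$ for the Euclidean norm of a vector and the *spectral* norm of a matrix. The Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle A,A'\rangle=\operatorname{tr}(A^{\mathrm T}A')$. The symbol $\circ$ denotes entrywise products and powers, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. Logarithms are natural. The positive absolute constants $C$ and $\kappa$ may change from line to line.

## II. Error Bounds With Constraints in Expectation

### A. Setting and Standard Tools

Let $c\ge2$. We call $n$ *admissible* if $4\mid n$ and $n\ge C_0c\log^2c$, where $C_0$ is a sufficiently large absolute constant. Lemma 6 will show that $\mathcal W$ is then nonempty. For $X=[x_1,\dots,x_n]\in\mathcal K$, put

$$R=I-\frac1nXX^{\mathrm T},\qquad \varepsilon(X)=\frac{\operatorname{tr}R}{c},\qquad \rho(X)=\max_iR_{ii},\qquad \delta(X)=\min_{B\in\mathcal W}\frac{\|X-B\|_1}{cn}.$$

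Thus $0\preceq R\preceq I$, and $R_{ii}$ is the quantization error of bit $i$. For every sign matrix $B$,

$$2\|X-B\|_1=2(cn-\langle X,B\rangle)=\|X-B\|_F^2+\varphi_1(X).\tag{1}$$

Hence $\delta\ge\varepsilon/2$, and the nearest codes in $\ell_1$ are also nearest in the Frobenius distance used in [1].

We use the following standard facts.

* **(F1)** One has $\|A\circ A'\|\le\|A\|\|A'\|$. If $P\succeq0$, then $\|A\circ P\|\le\|A\|\max_iP_{ii}$ and $\|\operatorname{off}(P)\|\le\|P\|$. Entrywise products of positive semidefinite matrices are positive semidefinite.
* **(F2)** An $h\times h$ matrix $Z$ with independent centered entries bounded by $2$ satisfies $\mathbb E\|Z\|^2\le Ch$ [12].
* **(F3)** Let $s_1,\dots,s_w\in\mathbb R^h$, $w\ge h$, be independent copies of a vector whose marginals in unit directions have subgaussian norm $O(1)$. Then $\mathbb E\|\sum_j(s_js_j^{\mathrm T}-\mathbb Es_js_j^{\mathrm T})\|\le C\sqrt{hw}$ [12].
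* **(F4)** Let $Z_j$ be independent $k\times k$ matrices, $k\ge2$, with $0\preceq Z_j\preceq kI$ and $\|\sum_j\mathbb EZ_j\|\le\nu$. The matrix Bernstein inequality [13] gives $\mathbb E\|\sum_j(Z_j-\mathbb EZ_j)\|\le C(\sqrt{\nu k\log k}+k\log k)$.
* **(F5)** If a convex body $U$ has standard Gaussian measure at least $1/2$, then any finite family of vectors of length at most one has a signed sum in $5U$ [14].

The first lemma uses Krivine's device [15] of inverting the arcsine law.

*Lemma 1:* Let $A$ be symmetric with zero diagonal and $\|A\|\le1/2$. There is a symmetrically distributed sign vector $s$ with $\mathbb Ess^{\mathrm T}=I+A$ whose marginals in unit directions have subgaussian norm $O(1)$.

*Proof:* Define $G$ by $G_{ij}=I_{ij}+\sin(\pi A_{ij}/2)$. The sine series and (F1) give $\|G-I\|\le\sinh(\pi/4)<0.9$. Take $g\sim N(0,G)$ and $s=\operatorname{sign}(g)$. Then $\mathbb Es_is_j=(2/\pi)\arcsin G_{ij}=A_{ij}$ for $i\ne j$.

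Write $g=g'+g''$ with independent Gaussian summands and $g''\sim N(0,I/10)$. Fix a unit vector $u$. Given $g'$, the signs are independent, so Hoeffding's inequality controls $u^{\mathrm T}s-\mathbb E[u^{\mathrm T}s\mid g']$. The conditional expectation is a centered $C$-Lipschitz function of $g'$, whose covariance is at most $2I$. Gaussian concentration completes the proof. ■

### B. An Inequality for Quadratic Forms

The following estimate is the source of all three rates. Its last part uses Gaussian truncation, as in Charikar and Wirth [16].

*Lemma 2:* Let $Q$ be symmetric with zero diagonal, and suppose that

$$f^{\mathrm T}Qf\le\|f\|_1\quad\text{for all }f\in[-1,1]^c.\tag{2}$$

Let $0\preceq R\preceq I$ and $\max_iR_{ii}\le p$, where $0<p\le1$. Then

$$\langle Q,R\rangle\le\tfrac12(\sqrt c+1)\operatorname{tr}R,\tag{3}$$

$$\langle Q,R\rangle\le e\sqrt{pc\operatorname{tr}R}+\frac{\operatorname{tr}R}{p},\tag{4}$$

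$$\langle Q,R\rangle\le Ccp\sqrt{\log(2\min\{c,1/p\})}.\tag{5}$$

*Proof:* Let $v$ be a unit vector and $a=\max_i|v_i|$. Applying (2) to $v/a$ gives

$$v^{\mathrm T}Qv\le a\|v\|_1\le a^2+a\sqrt{(c-1)(1-a^2)}\le\tfrac12(\sqrt c+1).$$

This proves (3).

Next, let $D$ be diagonal with $0\preceq D\preceq I$, and let $A\succeq0$ be nonzero. Apply Lemma 1 to $\pm\operatorname{off}(A)/(2\|A\|)$, and average (2) over $f=Ds$. We obtain

$$|\langle Q,DAD\rangle|\le2\|A\|\operatorname{tr}D.\tag{6}$$

For (4), put $\Gamma=R/p$. Write $\Gamma=D^{1/2}PD^{1/2}$, where $D$ is the diagonal part of $\Gamma$ and $P\succeq0$ has unit diagonal. For $j\ge3$,

$$\Gamma^{\circ j}=D\big(\Gamma^{\circ(j-2)}\circ P\circ P\big)D.$$

By (F1), the middle factor is positive semidefinite with norm at most $\|\Gamma\|\le1/p$. Thus (6) gives $|\langle Q,\Gamma^{\circ j}\rangle|\le2\operatorname{tr}R/p^2$.

Take $g\sim N(0,\Gamma)$ and $f_i=e^{(\Gamma_{ii}-1)/2}\sin g_i$. Then

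$$|f_i|\le1,\qquad \mathbb E|f_i|\le\sqrt{\Gamma_{ii}},\qquad \mathbb Ef_if_j=e^{-1}\sinh\Gamma_{ij}.$$

Averaging (2) and expanding $\sinh$ yields

$$\langle Q,\Gamma\rangle\le e\sqrt{c\operatorname{tr}R/p}+2(\sinh1-1)\operatorname{tr}R/p^2.$$

Multiplication by $p$ proves (4).

For (5), put $M=2\min\{c,1/p\}$ and $T=\sqrt{2\log M}$. Now let $P=I+\operatorname{off}(R)/p$, so that $P\succeq0$ and $\|P\|\le M$. Let $\psi$ clip a real number to $[-T,T]$. Its coefficients in the orthonormal Hermite basis satisfy

$$a_0=0,\qquad a_1=\Pr(|z|<T)\ge\tfrac12,\qquad \sum_{j\ge2}a_j^2\le\mathbb E(\psi(z)-z)^2\le e^{-T^2/2}=\frac1M,$$

where $z\sim N(0,1)$. Averaging (2) over $f_i=\psi(g_i)/T$, with $g\sim N(0,P)$, gives $\sum_ja_j^2\langle Q,P^{\circ j}\rangle\le cT$. By (F1) and (6), $|\langle Q,P^{\circ j}\rangle|\le2Mc$. Hence $\langle Q,P\rangle\le4c(T+2)$, which proves (5). ■

### C. Rounding by Duality

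We now use linear programming duality, which also underlies [8]. The key observation is that perturbing the *optimal rounded code* forces the multiplier to satisfy (2).

*Lemma 3:* Let $X\in\mathcal K\setminus\mathcal W$, $\varepsilon=\varepsilon(X)$, and $\rho=\rho(X)$. Put

$$\omega(X)=\min\Big\{6\varepsilon^{2/3},\ \frac{\sqrt c+3}{2}\,\varepsilon,\ C\rho\sqrt{\log(2\min\{c,1/\rho\})}\Big\}.\tag{7}$$

There are random sign vectors $b_1,\dots,b_n$ such that

$$\sum_j\mathbb Eb_j=0,\qquad\sum_j\mathbb Eb_jb_j^{\mathrm T}=nI\tag{8}$$

and $\sum_j\mathbb E\|b_j-x_j\|_1\le cn\,\omega(X)$.

*Proof:* Minimize $\tau=n^{-1}\sum_j\mathbb E\|b_j-x_j\|_1$ over the laws of the $b_j$, subject to (8). This finite linear program is feasible, since uniform laws satisfy (8). By duality, there is a polynomial $q(y)=y^{\mathrm T}Qy+\ell^{\mathrm T}y$, with $Q$ symmetric and of zero diagonal, such that each optimal $b_j$ is supported on the sign vectors minimizing $\|y-x_j\|_1-q(y)$.

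Choose $j$ uniformly and write $(x,b)=(x_j,b_j)$. Then $\mathbb Eb=0$, $\mathbb Ebb^{\mathrm T}=I$, and $\mathbb Eq(b)=0$. Minimality and the triangle inequality show that, almost surely,

$$q(y)-q(b)\le\|y-b\|_1\quad\text{for every sign vector }y.\tag{9}$$

Fix $f\in[-1,1]^c$. Form $y$ by independently replacing each $b_i$ by $\operatorname{sign}(f_i)$ with probability $|f_i|$. The moments of $b$ give $\mathbb Eq(y)=q(f)$ and $\mathbb E\|y-b\|_1=\|f\|_1$. Thus $q(f)\le\|f\|_1$. Averaging this inequality for $f$ and $-f$ proves (2).

Let $J$ be a set of coordinates. Given $x$, draw independent signs $s_i$ with mean $x_i$ for $i\notin J$ and mean zero for $i\in J$. Let $R'$ be $R$ with the rows and columns in $J$ set to zero. Then $\mathbb Eq(s)=-\langle Q,R'\rangle$. Also, $\mathbb E|s_i-x_i|$ equals $R_{ii}$ outside $J$ and equals $1$ on $J$. By minimality,

$$\tau\le\mathbb E\big[\|s-x\|_1-q(s)\big]\le|J|+c\varepsilon+\langle Q,R'\rangle.$$

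With $J=\varnothing$, inequalities (3) and (5) give the last two bounds in (7).

For the first bound, take $p=\varepsilon^{1/3}$ and $J=\{i:R_{ii}>p\}$. Then $|J|\le c\varepsilon/p$, and (4), applied to $R'$, gives

$$\tau/c\le\varepsilon+2\varepsilon/p+e\sqrt{p\varepsilon}\le6\varepsilon^{2/3}.\qquad■$$

## III. Error Bounds With Exact Constraints

We first select a code with a small spectral defect. We then remove the defect by rewriting a few columns.

### A. Selecting a Code

The next proof uses the halving method of discrepancy theory [17].

*Lemma 4:* Let $k\ge2$ and $n\ge k\log k$. Let $v_1,\dots,v_n$ be random vectors in $\{-1,1\}^k$ with $\sum_j\mathbb Ev_jv_j^{\mathrm T}=nI$. They can be coupled so that $V=[v_1,\dots,v_n]$ satisfies

$$\mathbb E\|VV^{\mathrm T}-nI\|\le C\min\{\sqrt{nk\log k},\ k^{3/2}\}.$$

*Proof:* The independent coupling gives the first bound by (F4).

For the second, suppose that each $v_j$ is uniform on a list of $2^t$ vectors, with repetitions allowed. Pair the entries within each list. Each pair gives a matrix $vv^{\mathrm T}-v'v'^{\mathrm T}$ of Frobenius norm at most $2k$. The spectral ball of radius $C\sqrt k$ in $\mathbb R^{k\times k}$ has Gaussian measure at least $1/2$. By (F5), the matrices of all the pairs have a signed sum of spectral norm at most $Ck^{3/2}$.

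Reverse all the signs with probability $1/2$, and keep one entry of each pair according to its sign. Every entry survives with probability $1/2$. The sum of the list averages of $vv^{\mathrm T}$ changes by at most $C2^{-t}k^{3/2}$. Repeating until each list has one entry gives the required marginals, and $\|VV^{\mathrm T}-\mathbb EVV^{\mathrm T}\|\le Ck^{3/2}$.

For general laws, approximate by dyadic ones and take a convergent subsequence of the joint laws. ■

### B. Completing a Sign Matrix

For a power of two $h$, let $H_h$ be the Sylvester Hadamard matrix. We also use the classical skew doubling construction

$$\Omega_1=(0),\qquad\Omega_{2b}=\begin{pmatrix}\Omega_b&\Omega_b+I\\ \Omega_b-I&-\Omega_b\end{pmatrix}.$$

By induction, $\Omega_b$ is skew-symmetric, has signs off the diagonal, and satisfies $\Omega_b\Omega_b^{\mathrm T}=(b-1)I$.

Let $\mathcal E_h$ be the set of symmetric $h\times h$ matrices with zero diagonal and entries in $4\mathbb Z$.

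*Lemma 5:* Let $h\ge2$ be a power of two and $E\in\mathcal E_h$. There is an $h\times w$ sign matrix $S$, with $h\mid w$ and $w\le C(\|E\|+h\log h)$, such that

$$E-\operatorname{off}(SS^{\mathrm T})=E_1\oplus E_2,\qquad E_i\in\mathcal E_{h/2},\quad\|E_i\|\le Ch\log h.$$

*Proof:* We append columns in stages, each time subtracting their off-diagonal Gram matrix from $E$.

*Step 1: Reducing the norm.* Suppose that $t=\|E\|$ exceeds a sufficiently large constant times $h$. Choose a multiple $w'$ of $h$ in $[t,2t]$. Draw $w'$ independent columns from Lemma 1 with $A=E/(2w')$, and use each twice. Their off-diagonal Gram matrix has mean $E$, and it lies in $\mathcal E_h$ because $w'$ is even. By (F3), some outcome leaves a residual of norm at most $C\sqrt{hw'}\le t/2$. Iterating reduces the norm to $Ch$, and the number of columns used is at most eight times the initial norm.

*Step 2: Expanding the upper right block.* Write this block of the residual as $4F$. Thus $F$ is integral and $\|F\|\le Ch$. Let $h/2=2^l$ and

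$$D_s=I_{2^{l-s}}\otimes H_{2^s},\qquad0\le s\le l.$$

We may change the signs of rows of $F$, since this can be undone in the corresponding rows of the new columns. With random signs, Hoeffding's inequality and a union bound allow us to assume that all entries of $T_l=D_l^{-1}F$ are bounded by $C\sqrt{\log h}$. Also, $\|T_l\|\le C\sqrt h$.

For $s=l,\dots,1$, round every entry of $T_s$ up or down to obtain an integer matrix $Z_s$ with $\|T_s-Z_s\|\le C\sqrt h$. Independent unbiased rounding and (F2) show that this is possible. Put

$$T_{s-1}=D_{s-1}^{-1}D_s(T_s-Z_s).$$

Since $D_{s-1}^{-1}D_s=I\otimes H_2\otimes I$, the entries of $T_{s-1}$ are bounded by $2$ and its norm is at most $C\sqrt h$. Finally, $T_0=F-\sum_{s\ge1}D_sZ_s$ is integral. With $Z_0=T_0$, we have $F=\sum_{s=0}^lD_sZ_s$.

Let $M_s$ be the least positive integer bounding the absolute entries of $Z_s$. For each entry $z$, independently arrange $M_s+z$ plus signs and $M_s-z$ minus signs in random order. This writes $2Z_s$ as a sum of $2M_s$ sign matrices. Each has independent entries and mean $Z_s/M_s$. By (F2), some outcome gives

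$$2F=\sum_{\nu=1}^ND_{s(\nu)}Y_\nu,\qquad\sum_\nu\|Y_\nu\|^2\le Ch\log h,$$

where the $Y_\nu$ are sign matrices and $N\le C\log h$ is even.

*Step 3: Realizing the expansion.* For each $\nu$, put $s=s(\nu)$ and $A_s=\Omega_{2^{l-s}}\otimes H_{2^s}$. Append the $h\times h$ sign matrix

$$\begin{pmatrix}A_s+D_s&A_s-D_s\\Y_\nu^{\mathrm T}&-Y_\nu^{\mathrm T}\end{pmatrix},\quad\text{whose Gram matrix is}\quad\begin{pmatrix}hI&2D_sY_\nu\\2Y_\nu^{\mathrm T}D_s^{\mathrm T}&2Y_\nu^{\mathrm T}Y_\nu\end{pmatrix}.$$

The upper right blocks sum to $4F$. The sum of the lower right blocks has norm at most $Ch\log h$, and its entries lie in $4\mathbb Z$ because $N$ is even. ■

*Lemma 6:* There is an absolute constant $C_1$ with the following property. Let $V$ be a $k\times n'$ sign matrix, with $k\ge2$ and $n'\ge0$. If $4\mid n'+m$ and

$$m\ge C_1\big(\|\operatorname{off}(VV^{\mathrm T})\|+k\log^2k\big),$$

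then $m$ sign columns can be appended to make the rows orthogonal.

*Proof:* Let $k'$ be the least power of two that is at least $\max\{k,4\}$. Columns of height $k'$ will be restricted to their first $k$ entries.

We first make all inner products of distinct rows divisible by eight. Append $m_0$ columns of $H_{k'}$, where $0\le m_0<k'$ and $m_0\equiv m-4-16k\pmod{k'}$. The width is now divisible by four. Append the column of row products and three all-ones columns. Every row now has product $1$, so all inner products are divisible by four.

For each $i$, let $J_i$ contain those $j>i$ for which rows $i$ and $j$ have inner product $4$ modulo $8$. Draw a fresh uniform sign vector $z$, and let $z^J$ denote $z$ with the coordinates in $J$ reversed. Append $z$ and $z^{J_i\cup\{i\}}$ once each, and $z^{\{i\}}$ and $z^{J_i}$ seven times each. Their contribution to entry $(a,b)$ is

$$z_az_b(1+\alpha\beta+7\alpha+7\beta)\equiv z_az_b(1-\alpha)(1-\beta)\pmod8,$$

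where $\alpha=(-1)^{|\{a,b\}\cap\{i\}|}$ and $\beta=(-1)^{|\{a,b\}\cap J_i|}$. This is $4$ modulo $8$ for the pairs $\{i,j\}$ with $j\in J_i$, and zero for all other pairs. As $i$ varies, each of the four column types forms a uniform $k\times k$ sign matrix. By (F2), we can choose the vectors so that all columns added so far change the off-diagonal Gram matrix by $O(k)$ in norm.

Write the current off-diagonal Gram matrix as $-2E$, and pad $E$ with zeros to obtain an element of $\mathcal E_{k'}$. Apply Lemma 5 to $E$, then to its two residual blocks, and so on. Residual blocks of order one are zero.

Consider the level with $b=k'/h$ blocks of order $h$. Pad the resulting matrices $S_1,\dots,S_b$ to their largest width $w$ with copies of $H_h$. Put

$$D=S_1\oplus\dots\oplus S_b,\qquad A=\Omega_b\otimes[H_h,\dots,H_h],$$

with $w/h$ copies of $H_h$. Then $[A+D,\ A-D]$ is a sign matrix with off-diagonal Gram matrix $2\operatorname{off}(DD^{\mathrm T})$. Appending these matrices for all levels contributes exactly $2E$.

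The first level uses $O(\|E\|+k\log k)$ columns. Each of the other $O(\log k)$ levels uses $2bw=O(k\log k)$ columns. All these widths are multiples of $k'$. If $C_1$ is large enough, the number of columns still to be added is a nonnegative multiple of $k'$. Fill them with copies of $H_{k'}$. ■

### C. The Error Bound

*Lemma 7:* Let $k\ge2$, $4\mid n$, and $n\ge C_1k\log^2k$. The rows of any $k\times n$ sign matrix $V$ can be made orthogonal by rewriting at most $Ct$ columns, where $t=\|VV^{\mathrm T}-nI\|+k\log^2k$.

*Proof:* Let $\mu=C_2t$ for a large absolute constant $C_2$. If $\mu\ge n$, discard all columns and use Lemma 6 with $n'=0$.

Otherwise $\|VV^{\mathrm T}\|\le2n$. Discard each column independently with probability $\mu/n$. By (F4), the Gram matrix of the discarded columns differs from $(\mu/n)VV^{\mathrm T}$ by at most $C\sqrt{C_2}\,t$ in expected norm. By the Markov and Chebyshev inequalities, some outcome discards $m\in[\mu/2,2\mu]$ columns and leaves a matrix $V'$ with $\|\operatorname{off}(V'V'^{\mathrm T})\|\le C\sqrt{C_2}\,t$. Here $C$ does not depend on $C_2$. For large $C_2$, Lemma 6 applies to $V'$ and $m$. ■

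Define the finite-size term

$$\Delta=\min\big\{c^{3/2}/n,\ \sqrt{c/n}\,\log c\big\}.$$

***Theorem 1:*** Let $n$ be admissible and $X\in\mathcal K\setminus\mathcal W$. With $\varepsilon=\varepsilon(X)$ and $\rho=\rho(X)$,

$$\delta(X)\le\min\Big\{6\varepsilon^{2/3},\ \frac{\sqrt c+3}{2}\,\varepsilon,\ C\rho\sqrt{\log(2\min\{c,1/\rho\})}\Big\}+C\Delta.$$

*Proof:* Take the $b_j$ from Lemma 3, and put $v_j=(1,b_j)$ and $k=c+1$. By (8), we can couple the $v_j$ as in Lemma 4. Repair each outcome by Lemma 7. Negate rewritten columns where necessary to restore the all-ones first row. This does not affect orthogonality, so the other $c$ rows form an element of $\mathcal W$.

Each rewritten column adds at most $2c$ to the distance from $X$. Taking expectations gives

$$\delta(X)\le\omega(X)+\frac Cn\Big(\min\{\sqrt{nc\log c},\ c^{3/2}\}+c\log^2c\Big)\le\omega(X)+C\Delta.\qquad■$$

*Remark 1:* Let $n$ be admissible, let $B$ be any sign matrix, and let $\eta$ be its $\ell_1$ distance per entry from $\mathcal K$. By (1) and Theorem 1, its distance per entry from $\mathcal W$ lies between $\eta$ and $\eta+6(2\eta)^{2/3}+C\Delta$. Thus, when $n/(c\log^2c)\to\infty$, a code can be made feasible by flipping $o(cn)$ bits if and only if the value $\eta$ of a convex program tends to zero.

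## IV. Worst-Case Examples and the Penalty Parameter

We now show that none of the three rates can be improved.

***Theorem 2:*** There are absolute constants $\kappa_0\in(0,1]$ and $C$ such that the following hold for every $c\ge2$. In each part, $n$ is any multiple of four that is sufficiently large in terms of $c$ and $\alpha$.

1) For every $\alpha\in(0,1]$, some $X\in\mathcal K$ has $\varepsilon(X)\le\alpha$ and $\delta(X)\ge\kappa_0\min\{\alpha^{2/3},\sqrt c\,\alpha\}$.
2) For some $\alpha=\alpha(c)>0$, some $X\in\mathcal K$ has $\varepsilon(X)\le\alpha$ and $\delta(X)\ge(\sqrt c/2-C)\alpha$.
3) For every $\alpha\in(0,1]$, some $X\in\mathcal K$ has $\rho(X)\le\alpha$ and $\delta(X)\ge\kappa_0\alpha\sqrt{\log(2\min\{c,1/\alpha\})}$.

For $B\in\mathcal W$, the matrix $\sqrt{1-\alpha}\,B$ has $\varepsilon=\rho=\alpha$ and $\delta\ge\alpha/2$. We may therefore assume that $\min\{c,1/\alpha\}$ is large in parts 1 and 3. By increasing $C$, we may assume that $c$ is large in part 2. The proof occupies the next three subsections.

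### A. A Distance Certificate

*Lemma 8:* Let $b\in\{-1,1\}^{c_0}$ be symmetrically distributed, with $c_0\le c$. Suppose that $\mathbb Ebb^{\mathrm T}\preceq I+\operatorname{diag}(\lambda)$, where $\lambda\ge0$, and that a quadratic form $q(y)=y^{\mathrm T}Qy$ satisfies (9). Put $\beta=\operatorname{tr}Q-\mathbb Eq(b)$ and $\nu=\lfloor c/c_0\rfloor$. As $n\to\infty$ through multiples of four, there are $X\in\mathcal K$ with

$$\varepsilon(X)\le\frac\nu c\|\lambda\|_1+o(1),\qquad\rho(X)\le\max_i\lambda_i+o(1),\qquad\delta(X)\ge\frac\nu c(\beta-\|\lambda\|_1)-o(1).$$

*Proof:* Concatenate $\nu$ independent copies of $b$ and $c-\nu c_0$ independent uniform signs. Repeat $\lambda$ on the copies, and extend it by zeros. Choose sign matrices $B=[B',-B']$ whose empirical column laws converge to this law. Divide row $i$ by $\sqrt{1+\lambda_i}$, and multiply the matrix by a suitable factor $1-o(1)$. This gives $X\in\mathcal K$ with the first two bounds, and $\|X-B\|_1\le\varphi_1(X)$.

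On each copy, the average of $q$ over the columns of any $B^*\in\mathcal W$ equals $\operatorname{tr}Q$. Summing (9) over copies and columns gives $\|B^*-B\|_1\ge n(\nu\beta-o(1))$. The triangle inequality proves the last bound. ■

### B. Examples for the Mean Quantization Error

We correlate one bit with many others in such a way that no single flip removes much of the correlation. Let $m\ge3$ and $r\ge1$ be odd. Let $0<t\le1/2$ satisfy $\mu:=t\sqrt m\le2/(r+1)$.

Let $s'$ equal $r$ with probability $1/(r+1)$ and $-1$ otherwise. Then $\mathbb Es'=0$ and $\mathbb Es'^2=r$. Put $a=3$ if $s'=r$, and $a=1$ otherwise.

Given $s'$, consider two laws for an integer $s$, both of mean $-\mu$. The first is supported on $\{-1,1\}$ and gives $\mathbb Es^2=1$. The second is supported on $\{-a,m\}$ and gives

$$\mathbb Es^2=\mathbb E[am-(m-a)\mu]\ge m(\mathbb Ea-\mu)\ge m.$$

A mixture of the two therefore satisfies

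$$s\ge-a,\qquad\mathbb E[s\mid s']=-\mu,\qquad\mathbb Es^2=m(1-t).$$

Given $(s,s')$, choose $w\in\{-1,1\}^m$ and $w'\in\{-1,1\}^r$ independently and uniformly with sums $s$ and $s'$. For an independent uniform sign $u$, put $b=u(1,w,w')$. Index its coordinates by $0,\dots,m+r$.

Since $\mathbb Es'=\mathbb Ess'=0$ and $\mathbb Es'^2=r$, each of the last $r$ coordinates is uncorrelated with every other coordinate. On the span of coordinate $0$ and the normalized all-ones vector of the middle block, $\mathbb Ebb^{\mathrm T}$ acts as

$$\begin{pmatrix}1&-t\\-t&1-t\end{pmatrix}\preceq\begin{pmatrix}1+t&0\\0&1\end{pmatrix}.$$

On the rest of the middle block, it has eigenvalue $1+t/(m-1)$. We can thus take $\lambda_0=t$, $\lambda_i=t/(m-1)$ for $1\le i\le m$, and $\lambda_i=0$ otherwise.

Let $\theta=(r+1)/(r+3)$ and

$$q(y)=y_0\Big(\theta\sum_{i=1}^my_i+(1-\theta)\sum_{i=m+1}^{m+r}y_i\Big).$$

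For both values of $s'$, we have $q(b)=\theta s+(1-\theta)s'\ge-1$. Pass from $b$ to $y$ by flipping coordinate $0$ first, if necessary. That flip increases $q$ by $-2q(b)\le2$, and every later flip increases it by at most $2$. Hence (9) holds, and

$$\beta=\theta t\sqrt m,\qquad\|\lambda\|_1=t\Big(2+\frac1{m-1}\Big).$$

*Proof of part 1:* Take $r=1$ and $t=\alpha m/3$, where $m$ is the largest odd integer with $m+2\le\min\{c,\alpha^{-2/3}\}$. Then $t\le\mu\le1/3$. For large $n$, Lemma 8 gives $\varepsilon(X)\le\alpha$ and

$$\delta(X)\ge\frac{t(\sqrt m-5)}{4(m+2)}-o(1)\ge\kappa\alpha\sqrt m.\qquad■$$

*Proof of part 2:* Let $r$ be the largest odd integer at most $\sqrt c$, and let $m$ be the largest odd integer at most $c-r-1$. Take $t=1/c$. Then $\mu\le2/(r+1)$, $\nu=1$, and $\theta\sqrt m\ge\sqrt c-C$. Lemma 8 gives the claim with $\alpha=(2+2/(m-1))/c^2$. ■

### C. Examples for the Largest Quantization Error

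Here we use a form that rewards linear functions and penalizes all others. This idea comes from the integrality gap examples of [18], [19].

*Proof of part 3:* List unit vectors $v_1,\dots,v_N\in\mathbb R^d$ as follows. Take a $1/2$-net of the sphere with at most $5^d$ points, together with $d3^d$ copies of each vector in $d^{-1/2}\{-1,1\}^d$. Then $d\le N\le C^d$, and the net occupies a fraction at most $\min\{1/2,1/d\}$ of the list.

Let $|\cdot|_p$ be the $L_p$ norm for the uniform probability measure on $\{1,\dots,N\}$. For a unit vector $u$, the function $\ell(a)=u^{\mathrm T}v_a$ satisfies $1/(2d)\le|\ell|_2^2\le2/d$. Khintchine's inequality gives $|\ell|_1\ge1/(2\sqrt{2d})$, and the net gives $|\ell|_\infty\ge7/8$. Therefore every linear function $\ell$ satisfies

$$|\ell|_1\ge\tfrac14|\ell|_2,\qquad|\ell|_\infty\ge\tfrac12\sqrt d\,|\ell|_2.\tag{10}$$

The orthogonal projection $P$ onto these functions has rank $d$ and diagonal entries $P_{aa}=v_a^{\mathrm T}(\sum_jv_jv_j^{\mathrm T})^{-1}v_a\le2d/N$. Define

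$$q_0(f)=|Pf|_2^2-64N|f-Pf|_2^2.$$

Suppose that $q_0(f)>0$, and put $\sigma=|Pf|_2$. Then $|f-Pf|_\infty\le\sigma/8$, so (10) gives $|f|_1\ge\sigma/8$ and $|f|_\infty\ge\sigma\sqrt d/4$. Since $q_0(f)\le\sigma^2$, we conclude that

$$q_0(f)\le64|f|_1/\sqrt d\quad\text{for all }f\in[-2,2]^N.\tag{11}$$

For $0<t\le1/4$, there is a symmetrically distributed $s\in\{-1,0,1\}^N$ with $\mathbb Ess^{\mathrm T}=I-tP$. To construct it, put $\Pi=\operatorname{diag}(1-tP_{aa})$ and apply Lemma 1 to $-t\Pi^{-1}\operatorname{off}(P)\Pi^{-1}$, whose norm is at most $4/9$. Then independently set coordinate $a$ to zero with probability $tP_{aa}$.

Let $m=4N^4$, an even square, and let $c_0=Nm$. Given $s$, form $b$ from $N$ independent blocks of $m$ signs, with block $a$ uniform subject to having sum $\sqrt m\,s_a$. On vectors constant on blocks, $\mathbb Ebb^{\mathrm T}$ acts as $I-tP$. Its other eigenvalues are $1+tP_{aa}/(m-1)$. We may thus take every $\lambda_i=4td/c_0$.

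Write $\bar y$ for the vector of block averages of $y$, and put $f=\bar y-\bar b$. We have $|\bar b|_2\le m^{-1/2}$ and $|f|_2\le\sqrt N|f|_1$. By (11),

$$q_0(\bar y)-q_0(\bar b)\le q_0(f)+128N|\bar b|_2|f|_2\le\frac{128|f|_1}{\sqrt d}\le\frac{128\|y-b\|_1}{c_0\sqrt d}.$$

Hence $q(y)=c_0\sqrt d\,q_0(\bar y)/128$ satisfies (9). The second moment matrix of the block averages is $I/m$ for uniform signs and $(I-tP)/m$ for $b$. It follows that $\beta=td^{3/2}/128$.

Choose the largest $d$ for which $c_0\le\min\{c,1/\alpha\}$, and put $t=\alpha c_0/(5d)\le1/4$. Since $c_0\le C^d$, we have $d\ge\kappa\log(2\min\{c,1/\alpha\})$, and $d$ is large. For large $n$, Lemma 8 gives $\rho(X)\le\alpha$ and $\delta(X)\ge\kappa\alpha\sqrt d$. ■

### D. The Penalty Parameter

Suppose that $|\mathcal L(X)-\mathcal L(X')|\le L\|X-X'\|_1$ on $\mathcal K$, with $L>0$. For the graph hashing objective in [1], one may take $L$ to be four times the largest weighted degree. For $\gamma>0$, define the gap per entry

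$$G_\gamma=\frac1{cn}\Big(\min_{\mathcal W}\mathcal L-\min_{\mathcal K}(\mathcal L+\gamma\varphi_1)\Big)\ge0.$$

***Theorem 3:*** For admissible $n$ and every such objective,

$$G_\gamma\le32L^3/\gamma^2+CL\Delta.$$

If $\gamma\ge(\sqrt c+3)L/2$, then $G_\gamma\le CL\Delta$. Conversely, fix $c$, $L$, and $\gamma$, and let $n$ be a sufficiently large multiple of four.

1) If $L\le\gamma\le\kappa_0\sqrt c\,L/4$, some affine $L$-Lipschitz objective has $G_\gamma\ge\kappa L^3/\gamma^2$.
2) If $\gamma\le(\sqrt c/2-C)L$, some affine $L$-Lipschitz objective has $G_\gamma\ge L\alpha(c)>0$.

*Proof:* Let $X$ minimize the penalized problem. If $X\in\mathcal W$, then $G_\gamma=0$. Otherwise, comparison with a nearest feasible code gives $G_\gamma\le L\delta(X)-\gamma\varepsilon(X)$. Both upper bounds now follow from Theorem 1, since $\max_{\varepsilon\ge0}(6L\varepsilon^{2/3}-\gamma\varepsilon)=32L^3/\gamma^2$.

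For the converse, take $X$ from Theorem 2 and let $\mathcal L(Y)=L(cn-\langle X,Y\rangle)$. By (1),

$$G_\gamma\ge L\delta(X)-(L+\gamma)\varepsilon(X).$$

In the first case, use part 1 of Theorem 2 with $\alpha=(\kappa_0L/(4\gamma))^3\ge c^{-3/2}$. This gives $G_\gamma\ge\kappa_0^3L^3/(32\gamma^2)$. In the second case, use part 2 and increase $C$ by $2$. ■

*Remark 2:* Theorem 3 compares optimal values up to the term $CL\Delta$. It does not assert that the two problems have the same minimizers. We do not claim that $\Delta$ is optimal. The rounding argument proves existence, and we do not claim a running time polynomial in $c$.

## V. Conclusion

On the convexified domain $\mathcal K$, the quantization penalty alone controls the distance to the balanced and uncorrelated codes, uniformly in the code length, provided that $4\mid n$ and $n/(c\log^2c)$ is large. In the large-sample limit, the worst distance per entry has order $\min\{\varepsilon^{2/3},\sqrt c\,\varepsilon\}$. Controlling every bit separately reduces the loss to the square root of a logarithm, and this loss is also necessary. For objectives that are $L$-Lipschitz in $\ell_1$, the resulting worst-case threshold for asymptotic equivalence of optimal values is $(\sqrt c/2+O(1))L$.
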